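\documentclass[runningheads]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\atime}{\mathrm{atime}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\wait}{\mathrm{wait}}
\newcommand{\dD}{d_{\mathrm{D}}}
\newcommand{\dHC}{d_{\mathrm{HC}}}
\newcommand{\dsum}{d_{\mathrm{sum}}}
\newcommand{\ALG}{\mathcal{ALG}}
\newcommand{\OPT}{\mathcal{OPT}}

\begin{document}
\title{A Nearly Linear Lower Bound in $k$ for Deterministic Online $k$-way Matching with Delays on a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Lower Bound for $k$-way Matching with Delays}
\institute{}
\maketitle

\begin{abstract}
We ask how the competitive ratio of Min-cost Perfect $k$-way Matching with Delays ($k$-MPMD) must depend on the group size $k$.
In this problem, $m$ requests arriving over time are divided into groups of size $k$, and each group pays a distance cost and the waiting times of its members.
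When the distance cost is the diameter on a line, Kakimura and Nakayoshi gave a deterministic $O(m+k^2)$-competitive algorithm, and Ahmadian et al.\ later obtained $O(k^2\log m)$.
We prove that, for $k\geq 4$, every deterministic algorithm for this case has competitive ratio at least $k/(16\log_2 k)$, even on a known set of at most $k$ points.
The instances have $k^{O(\log k)}$ requests, and polynomially many requests force a ratio of $\Omega(k^{1-\varepsilon})$ for any fixed $\varepsilon>0$.
The same bounds hold for the sum of pairwise distances on a line, where $O(k\log m)$ is known to be achievable.
We also adapt the algorithm of Ahmadian et al.\ to achieve $O(k\log m)$ for the diameter in any metric space.
For both costs, the smallest exponent $a$ in a deterministic ratio of the form $k^a m^{o(1)}$ is therefore exactly $1$.
\end{abstract}

\section{Introduction}

A game server that starts matches of $k$ players has two aims.
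The players in a match should have similar ratings, and nobody should be kept in the lobby for long.
Since $k$ is $2$ in some games and $100$ in others, it is natural to ask whether these aims become harder to balance as the matches grow.

Emek et al.~\cite{EKW} formalized the two-player case as Online Matching with Delays.
Requests appear at points of a metric space, and a matched pair pays its distance and its two waiting times.
This case is well understood.
On a known space with $n$ points, there is a randomized $O(\log n)$-competitive algorithm~\cite{ACK}.
In terms of the number $m$ of requests, Dufay and Wattenhofer~\cite{DW} found a deterministic algorithm with polylogarithmic ratio, which Ahmadian et al.~\cite{ACKPZ} and Kuo~\cite{Kuo} improved to $O(\log m)$.
Ashlagi et al.~\cite{Ashlagi} proved a lower bound of $\Omega(\log m/\log\log m)$.

Less is known about Min-cost Perfect $k$-way Matching with Delays ($k$-MPMD).
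Melnyk et al.~\cite{MWW} introduced the problem together with a class of group costs called $H$-metrics, and gave a randomized $O(k^5\log n)$-competitive algorithm.
Kakimura and Nakayoshi~\cite{KN} designed a deterministic primal-dual algorithm with ratio $O(mk^2)$.
They singled out the \emph{diameter on a line}, which is the gap between the highest and the lowest rating in a match, and showed that the ratio of their algorithm for this cost is $O(m+k^2)$ and $\Omega(m/k)$.
Ahmadian et al.~\cite{ACKPZ} then obtained the deterministic ratios $O(k^3\log m)$ for $H$-metrics, $O(k^2\log m)$ for the diameter, and $O(k\log m)$ for the sum of pairwise distances.
All these guarantees are polynomial in $k$.
However, the lower bound in~\cite{KN} concerns a single algorithm, and we know of no published result that rules out a ratio polylogarithmic in $k$ and $m$ for these costs.

Our main result is that deterministic algorithms cannot avoid a nearly linear dependence on $k$.
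For $k\geq 4$, every deterministic algorithm for the diameter on a line has competitive ratio at least $k/(16\log_2 k)$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
The instances use a fixed set of at most $k$ points and $k^{O(\log k)}$ requests.
For any fixed $\varepsilon>0$, instances with polynomially many requests give $\Omega(k^{1-\varepsilon})$.
The proof also covers the shortest tour and the sum of pairwise distances on a line.
It extends to randomized algorithms against adaptive online adversaries, but it gives no bound against oblivious adversaries.

The idea is that a batch of $k-1$ requests at one point must be completed by a request that is already waiting.
The waiting requests thus act as servers, which the adversary can create and call away.
We show that $O(\log k)$ such servers suffice to make an online algorithm pay $\Omega(k/\log k)$ times the offline distance cost.
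Postponing its decisions does not help the algorithm: it then has at least $k$ requests waiting, while the offline solution has only $O(\log k)$.

We complement the lower bound with a deterministic $O(k\log m)$-competitive algorithm for the diameter in any metric space (Theorem~\ref{thm:upper}), obtained by adapting the algorithm of~\cite{ACKPZ}.
This determines the exponent of $k$.
On the instances with $k^{O(\log k)}$ requests, a factor of $O(\log^3 k)$ remains between the two bounds.
We also give a short example of a two-point $H$-metric with parameter $\gamma=k-1$ on which even randomized algorithms have ratio $\Omega(k)$ (Proposition~\ref{prop:gamma}).
That example relies on the large parameter, whereas the diameter has $\gamma=1$.

\subsubsection{Related Work}

Our lower bound builds on the problem of chasing sets of size $w$, which is equivalent to layered graph traversal.
Fiat et al.~\cite{Fiat} proved a deterministic lower bound of $\Omega(2^w)$ for it.
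Coester and Koutsoupias~\cite{CK} reduced it to the online taxi problem, and also gave an exponential lower bound for taxis on well-separated binary trees.
Section~\ref{sec:points} is a version of these constructions on a line, and comparing with an average of offline solutions goes back to Manasse et al.~\cite{MMS}.
What we add is the simulation by $k$-MPMD, in which an algorithm may wait and may move many servers for the price of one diameter.
Sets of size $w$ can be chased with ratio $O(2^w)$~\cite{CT}, so this approach needs $\Omega(\log k)$ servers.

Kawase and Nakayoshi~\cite{KaN} studied a problem on a single point in which groups of any size are allowed, with a unit penalty unless the size is a multiple of $k$.
Its deterministic ratio is $\Theta(\log k/\log\log k)$.
They also proved a bound of $\Omega(\sqrt{k})$ for a restricted class of algorithms, by releasing $k-1$ requests right after each match.
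Our adversary times its batches in the same way.
For pairs with delay costs that depend on the number of waiting requests, Gan et al.~\cite{GSU} derived lower bounds from metrical task systems.

\subsubsection{Paper Organization}

Section~\ref{sec:prelim} contains the definitions and the two-point example.
Section~\ref{sec:lower} proves the lower bound on a line.
Section~\ref{sec:upper} gives the algorithm that nearly matches it.

\section{Preliminaries}\label{sec:prelim}

\subsection{Minimum-cost Perfect $k$-way Matching with Delays}

Let $\chi$ be a set and let $c:\chi^k\to[0,\infty)$ be a symmetric function.
An instance $\sigma$ consists of $m$ requests, where $k$ divides $m$.
Request $u$ is revealed at time $\atime(u)\geq 0$ at position $\pos(u)\in\chi$, and it is \emph{free} from then until it is matched.
At any time $\tau$, an algorithm may irrevocably match $k$ free requests $v_1,\dots,v_k$, paying
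\[
 c(\pos(v_1),\dots,\pos(v_k))+\sum_{i=1}^k(\tau-\atime(v_i)).
\]
The two terms are the \emph{distance cost} and the \emph{waiting cost}.
Every request must be matched.
The actions of an online algorithm up to time $\tau$ depend only on the requests revealed by time $\tau$.
We write $\ALG(\sigma)$ for its total cost and $\OPT(\sigma)$ for the offline optimum.
Its \emph{competitive ratio} is $\sup_\sigma \ALG(\sigma)/\OPT(\sigma)$, where $\ALG(\sigma)$ is an expectation if the algorithm is randomized.
Our lower bounds allow the algorithm to know $\chi$ and $m$, and our upper bound needs neither.

\subsection{Distance Costs}

For a metric $d$, let $d_{\max}(p_1,\dots,p_k)=\max_{i,j}d(p_i,p_j)$.
The \emph{diameter on a line} is the special case $\dD(p_1,\dots,p_k)=\max_{i,j}|p_i-p_j|$.
The lower bound uses only two properties of $\dD$.

\begin{definition}\label{def:line}
A symmetric function $c:\mathbb{R}^k\to[0,\infty)$ is a \emph{line cost} if there is $\lambda>0$ such that, for all arguments,
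\[
 c(p_1,\dots,p_k)\geq\lambda\,\dD(p_1,\dots,p_k)
 \quad\text{and}\quad
 c(p,\dots,p,q)=\lambda|p-q|.
\]
\end{definition}

The diameter $\dD$ is a line cost with $\lambda=1$.
The length $\dHC=2\dD$ of a shortest closed tour is one with $\lambda=2$.
The sum $\dsum=\sum_{i<j}|p_i-p_j|$ is one with $\lambda=k-1$, because the two extreme points are at distance $\dD$, and the distances from each other point to these two add up to $\dD$.

\subsection{An $H$-metric with a Large Parameter}

Following~\cite{MWW,KN}, a symmetric function $d_H:\chi^k\to[0,\infty)$ is an \emph{$H$-metric with parameter $\gamma\leq k-1$} if it has the following properties.
\begin{itemize}
\item[$O_D$:] It vanishes exactly when all its arguments are equal.
\item[$\Delta_H$:] $d_H(p_1,\dots,p_k)\leq d_H(p_1,\dots,p_i,a,\dots,a)+d_H(a,\dots,a,p_{i+1},\dots,p_k)$ for all $a$ and $i$.
\item[$\mathcal{S}_H$:] $d_H(\mathbf{p})\leq d_H(\mathbf{p}')$ if the set of entries of $\mathbf{p}$ is a proper subset of that of $\mathbf{p}'$, and $d_H(\mathbf{p})\leq\gamma\, d_H(\mathbf{p}')$ if the two sets are equal.
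\end{itemize}
Both $d_{\max}$ and $\dHC$ are $H$-metrics with $\gamma=1$~\cite{KN}.
When $\gamma$ is large, a single wrong choice can be expensive.

\begin{proposition}\label{prop:gamma}
For integers $k\geq4$ and $1\leq\gamma\leq k-1$, there is a two-point $H$-metric with parameter $\gamma$ on which every randomized algorithm has competitive ratio at least $\gamma/12$.
\end{proposition}

\begin{proof}
For $i\in\mathbb{Z}_k$, let $\ell(i)$ be the least number of terms from $\{2,3\}$ whose sum is $i$ modulo $k$, and let $f(i)=\min\{\gamma,\ell(i)\}$.
Then $f$ is subadditive, $f(0)=0$, and $1\leq f(i)\leq\gamma$ for $i\neq0$.
On $\chi=\{0,1\}$, define $d_H(p_1,\dots,p_k)=f(p_1+\dots+p_k)$.
The axioms $O_D$ and $\mathcal{S}_H$ are immediate.
The axiom $\Delta_H$ follows from subadditivity, since the $k$ copies of $a$ add up to $0$ modulo $k$.
A sum of twos and threes that is congruent to $\pm1$ is at least $k-1$, so $f(\pm1)\geq\gamma/3$.

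Release three requests at point $1$ and $k-2$ requests at point $0$ at time $0$.
At time $1$, release $k-1$ requests at one uniformly random point.
Any $k$ of the first $k+1$ requests have distance cost $1$.
By keeping a request at the right point, an offline solution pays $2$.
An algorithm that forms no group before time $1$ pays at least $k+1$.
Otherwise, with probability $1/2$, its second group costs $f(1)$ or $f(-1)$.
Its expected cost is thus at least $\gamma/6$ on one of the two instances.
\qed
\end{proof}

\section{Lower Bound for $k$-MPMD on a Line}\label{sec:lower}

Let $c$ be a line cost.
We may assume that $\lambda=1$, since otherwise we divide all the positions below by $\lambda$.
Fix integers $b,h\geq2$ with $b^h\leq k$, and put
\[
 n=b^h,\qquad w=h(b-1).
\]
Starting from $b^2\geq4(b-1)$, induction on $h$ gives $2w\leq n$.
In particular, $2w\leq k$.

\subsection{The Point Set}\label{sec:points}

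We define sets $X_j$ of nonnegative integers, and write $L_j=\max X_j$.
Let $X_0=\{0\}$.
The set $X_j$ consists of $b$ copies of $X_{j-1}$ separated by gaps of length $g_j$:
\[
 X_j=\bigcup_{i=0}^{b-1}\bigl(X_{j-1}+i(L_{j-1}+g_j)\bigr),
 \qquad g_1=1,\qquad g_j=b^{j-1}L_{j-1}\quad(j\geq2).
\]
Let $X=X_h$ and $L=L_h$, so that $|X|=n$.
We have $L_1=b-1$, and $L_j=(b+(b-1)b^{j-1})L_{j-1}\leq b^jL_{j-1}$ for $j\geq2$.
Hence
\begin{equation}\label{eq:L}
 1\leq L\leq n^{(h+1)/2}.
\end{equation}

We call the copies of $X_j$ from which $X$ is built the \emph{$j$-blocks}, and denote by $B_j(x)$ the $j$-block containing $x$.
For each $j=1,\dots,h$, take the $(j-1)$-blocks inside $B_j(x)$ other than $B_{j-1}(x)$.
These $w$ blocks form a partition $\mathcal{B}(x)$ of $X\setminus\{x\}$.
Let $R(x)$ be the set of their leftmost points.
Then $|R(x)|=w$ and $x\notin R(x)$.

The next lemma says that, as $x$ moves, one can stay in $R(x)$ while travelling much less than $x$ does.

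\begin{lemma}\label{lem:chase}
There are maps $\pi_z:X\to X$, one for each $z\in X$, such that $\pi_z(x)\in R(x)$ and
\[
 \sum_{z\in X}|\pi_z(x)-\pi_z(x')|\leq2|x-x'|\qquad\text{for all }x,x'\in X.
\]
\end{lemma}

\begin{proof}
For $x\neq z$, let $\pi_z(x)$ be the leftmost point of the block of $\mathcal{B}(x)$ that contains $z$.
Let $\pi_z(z)$ be a point of $B_1(z)$ at distance $1$ from $z$.
In both cases $\pi_z(x)\in R(x)$.

Suppose that $x\neq x'$, and let $j$ be the least index with $B_j(x)=B_j(x')$.
Then $|x-x'|\geq g_j$.
The partitions $\mathcal{B}(x)$ and $\mathcal{B}(x')$ agree outside $B_{j-1}(x)\cup B_{j-1}(x')$, so only the $2b^{j-1}$ points $z$ of this union contribute to the sum.

If $j=1$, then for each such $z$, one of $\pi_z(x)$ and $\pi_z(x')$ equals $z$ and the other is at distance $1$ from it.
The sum is $2=2g_1$.
If $j\geq2$, then both $\pi_z(x)$ and $\pi_z(x')$ lie in $B_{j-1}(z)$.
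The sum is at most $2b^{j-1}L_{j-1}=2g_j$.
\qed
\end{proof}

\subsection{The Adversary}

From now on, $+$ and $-$ applied to multisets mean adding and removing elements.
For multisets $A,B$ of reals of the same size, let $\rho(A,B)$ be the minimum total distance of a bijection between them.
We use the standard formula
\[
 \rho(A,B)=\int_{\mathbb{R}}\bigl|\,|A\cap(-\infty,\xi]|-|B\cap(-\infty,\xi]|\,\bigr|\,\mathrm{d}\xi,
\]
where elements are counted with multiplicity.
It shows that $\rho$ satisfies the triangle inequality and that $\rho(A+E,B+E)=\rho(A,B)$ for every finite multiset $E$.

Fix a deterministic algorithm and an integer $T\geq1$, and set
\[
 m=k(wT+w-1),\qquad \eta=\frac{1}{2w^2T}.
\]
The adversary maintains a set $P_t\subseteq X$ of $w$ points and a point $x_t\in P_t$.
The point $x_t$ represents the member of $P_t$ at which the algorithm lacks a free request, although the actual free requests need not lie in $P_t$.
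Let $P_0=R(0)$, choose any $x_0\in P_0$, and release one request at each point of $A_0=P_0-x_0$ at time $0$.
Round $t=1,\dots,T$ proceeds as follows.
\begin{enumerate}
\item Set $P_t=R(x_{t-1})$ and release one request at each point of $P_t$.
These requests arrive together with the first batch of Step 2.
\item For each $p\in P_{t-1}$ in turn, release a \emph{batch} of $k-1$ requests at $p$, and wait until the algorithm forms a group.
\item Let $A_t$ be the multiset of positions of the algorithm's free requests.
Take a minimum-distance bijection between $A_t+x_{t-1}$ and $P_t$, and let $x_t\in P_t$ be the partner of the added element $x_{t-1}$.
\end{enumerate}
The first batch of round $1$ arrives at time $0$.
Every later batch arrives $\eta$ time units after the preceding group is formed.
The rounds stop when round $T$ is complete, or when the algorithm has formed no group within $T$ time units of the latest batch.
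We call the second event a \emph{timeout}.
In either case, all the remaining requests out of the $m$ are released at point $0$, $\eta$ time units after the rounds stop.

Let us check the counts.
Apart from the batch itself, the algorithm has $2w-i$ free requests when the $i$th batch of a round arrives.
Since $1\leq 2w-i<k$, it can form one group, but not two, before the next release.
Hence $|A_t|=w-1$, and Step 3 is well defined.
Each release after time $0$ comes strictly later than the actions that determine it.
The construction therefore defines a fixed instance $\sigma$ on which the algorithm behaves as described.

\subsection{Competitive Ratio}

Let $C$ and $W$ be the distance cost and the waiting cost of the algorithm on $\sigma$.
We bound each from below, and then compare them with offline solutions.

\subsubsection{Distance Cost}

We first show that the algorithm pays for the movement of $x_t$.

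\begin{lemma}\label{lem:dist}
If rounds $1,\dots,t'$ are completed, then $\sum_{t=1}^{t'}|x_t-x_{t-1}|\leq 2wC$.
\end{lemma}

\begin{proof}
Consider a batch at $p$.
Let $A$ be the multiset of positions of the other free requests, let $F$ be the group formed next, and let $A'$ be the multiset of free positions afterwards.
The group contains $j$ requests from $A$, where $1\leq j\leq|A|<2w\leq k$.
So it contains a request of the batch, and it leaves $j-1$ requests of the batch free.
Thus $A'+p$ is obtained from $A$ by moving $j$ elements to $p$, each by at most the diameter of $F$.
By Definition~\ref{def:line},
\[
 \rho(A,A'+p)\leq2w\,c(F).
\]
Let $C_t$ be the distance cost of the algorithm in round $t$.
We apply this inequality to each batch of the round, add the points of the earlier batches to both arguments, and use the triangle inequality.
This gives
\[
 \rho(A_{t-1}+P_t,\;A_t+P_{t-1})\leq2wC_t.
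\]
Define $\Phi_t=\rho(A_t,P_t-x_t)$.
By the choice of $x_t$,
\begin{align*}
 |x_t-x_{t-1}|+\Phi_t
 &\leq\rho(P_t,\;A_t+x_{t-1})\\
 &=\rho\bigl((P_{t-1}-x_{t-1})+P_t,\;A_t+P_{t-1}\bigr)\\
 &\leq\Phi_{t-1}+\rho(A_{t-1}+P_t,\;A_t+P_{t-1})
 \leq\Phi_{t-1}+2wC_t.
\end{align*}
Summing over $t$ proves the lemma, as $\Phi_0=0$ and $\Phi_{t'}\geq0$.
\qed
\end{proof}

\subsubsection{Waiting Cost}

Let $\theta$ be the time of the final release at point $0$.

\begin{lemma}\label{lem:wait}
We have $\theta\leq W/k+1/(2w)$ and $\ALG(\sigma)\geq T/(2w)$.
\end{lemma}

\begin{proof}
From the arrival of a batch until the next group or the timeout, the algorithm has at least $k$ free requests.
The rest of $[0,\theta]$ consists of at most $wT$ intervals of length $\eta$.
This proves the first inequality.

If there is a timeout, then $W\geq kT$.
Otherwise all $T$ rounds are completed.
Since $x_t\in R(x_{t-1})$, the points $x_t$ and $x_{t-1}$ are distinct integers, and Lemma~\ref{lem:dist} gives $T\leq2wC$.
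\qed
\end{proof}

\subsubsection{Offline Cost}

For each $z\in X$, we define a solution $\mathcal{M}_z$.
Put $y_0=x_0$, and put $y_t=\pi_z(x_{t-1})\in P_t$ for every round $t$ that is started.
Before round $t$, the solution has exactly one free request at each point of $P_{t-1}-y_{t-1}$.
It matches every batch on arrival.
A batch at $p\neq y_{t-1}$ is matched with the old free request at $p$, at no distance cost.
The batch at $y_{t-1}$ is matched with the request released at $y_t$ in Step 1, at distance cost $|y_t-y_{t-1}|$.
After a complete round, the free requests are at $P_t-y_t$, as required.

Suppose that the last round to start is round $T'$, and that $i\geq1$ of its batches are released.
Just before time $\theta$, the solution has $2w-1-i$ free requests.
The number of requests in the final release is
\[
 m-(w-1)-(T'-1)wk-w-i(k-1)=(2w-1-i)(k-1)+(T-T')wk.
\]
At time $\theta$, the solution matches each old free request with $k-1$ of these, and matches the rest among themselves.

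\begin{lemma}\label{lem:off}
The average total cost of $\mathcal{M}_z$ over $z\in X$ is at most $\frac{4w}{n}\ALG(\sigma)+2wL$.
\end{lemma}

\begin{proof}
Fewer than $2w$ requests are waiting in $\mathcal{M}_z$ at any time, and none waits after $\theta$.
By Lemma~\ref{lem:wait}, its waiting cost is at most $2wW/k+1$.
The distance cost is at most $L$ in round $1$, and at most $(2w-2)L$ at time $\theta$.
By Lemmas~\ref{lem:chase} and~\ref{lem:dist}, the average distance cost of the other rounds is at most
\[
 \frac1n\sum_{t=1}^{T'-1}\sum_{z\in X}|\pi_z(x_t)-\pi_z(x_{t-1})|
 \leq\frac2n\sum_{t=1}^{T'-1}|x_t-x_{t-1}|\leq\frac{4w}{n}\,C.
\]
The lemma follows from $n\leq k$ and $L\geq1$.
\qed
\end{proof}

\subsubsection{The Lower Bound}

The lemmas combine to give our main result.

\begin{theorem}\label{thm:main}
Let $c$ be a line cost, and let $b,h\geq2$ be integers with $b^h\leq k$.
There is a set of $b^h$ points on the line with the following property.
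For every deterministic online algorithm for $k$-MPMD with cost $c$, some instance $\sigma$ on these points has at most $k^{(h+9)/2}$ requests and satisfies
\[
 \frac{\ALG(\sigma)}{\OPT(\sigma)}\geq\frac{b^h}{8h(b-1)}.
\]
\end{theorem}

\begin{proof}
Take $T=wnL$.
Lemma~\ref{lem:wait} gives $\ALG(\sigma)\geq nL/2$, that is, $2wL\leq\frac{4w}{n}\ALG(\sigma)$.
By Lemma~\ref{lem:off}, $\OPT(\sigma)\leq\frac{8w}{n}\ALG(\sigma)$.
Moreover, $\OPT(\sigma)>0$, since the number $k+2w-2$ of requests released at time $0$ is not a multiple of $k$.
Finally, $m\leq2kwT=2kw^2nL\leq k^{(h+9)/2}$ by \eqref{eq:L} and $2w\leq n\leq k$.
\qed
\end{proof}

\begin{corollary}\label{cor:main}
For every line cost, in particular for $\dD$, $\dHC$ and $\dsum$, the following hold.
\begin{enumerate}
\item[(a)] For $k\geq4$, every deterministic algorithm has competitive ratio at least $k/(16\log_2k)$, on at most $k$ points and with $k^{O(\log k)}$ requests.
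\item[(b)] For fixed $h\geq2$ and all $k\geq2^h$, every deterministic algorithm has competitive ratio $\Omega(k^{1-1/h})$, on at most $k$ points and with at most $k^{(h+9)/2}$ requests.
\item[(c)] If $a<1$ and $\varphi(m)=m^{o(1)}$, then deterministic algorithms cannot achieve the ratio $k^a\varphi(m)$ for all $k$ and $m$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $b=2$ and $h=\lfloor\log_2k\rfloor$, so that $b^h>k/2$.
For (b), take $b=\lfloor k^{1/h}\rfloor\geq k^{1/h}/2$.
For (c), apply (b) with $1-1/h>a$.
Its instances satisfy $k\leq m\leq k^{(h+9)/2}$, so $\varphi(m)=k^{o(1)}$ on them.
\qed
\end{proof}

\begin{remark}
The ratio in Theorem~\ref{thm:main} is obtained for every $T\geq wnL$, and $\ALG(\sigma)\to\infty$ as $T\to\infty$.
With longer instances, the bound therefore survives an additive constant in the definition of competitiveness.
It also holds for randomized algorithms against an adaptive online adversary, which must serve its own requests online.
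Indeed, each $\mathcal{M}_z$ is built online, and Lemmas~\ref{lem:wait} and~\ref{lem:off} hold for every outcome of the coins.
Hence, for some fixed $z$, the expected cost of $\mathcal{M}_z$ is at most $8w/n$ times that of the algorithm.
\end{remark}

\section{A Nearly Matching Upper Bound for the Diameter}\label{sec:upper}

This section gives an $O(k\log m)$-competitive algorithm for $d_{\max}$ over an arbitrary metric $d$.
It uses the active sets of the primal-dual algorithms in~\cite{BKLS,KN}.
The slow dual growth, the delayed matching, and the plan of charging free requests to recent dual growth are due to Ahmadian et al.~\cite{ACKPZ}, who treat the diameter by a reduction to the sum of distances.
We save a factor of $k$ by rescaling time and working with the diameter directly.

We measure time by $s=k\tau$.
Let $a_u=k\cdot\atime(u)$, call $s-a_u$ the \emph{age} of $u$, and let $\wait(u)$ be its age when it is matched.
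For a pair of requests, called an \emph{edge}, define
\[
 D(u,v)=d(\pos(u),\pos(v))+|a_u-a_v|.
\]
The algorithm keeps a partition of the arrived requests into \emph{active sets}, and a value $y_S$, initially $0$, for each set $S$ of requests.
The \emph{load} of an edge is the sum of $y_S$ over the sets $S$ containing exactly one of its ends.
Let $\alpha=1/96$.
At each moment, the algorithm applies the following rules in order, each as long as it is applicable.
\begin{enumerate}
\item A new request becomes an active set by itself.
\item If an edge $e$ between two active sets has load $D(e)$, \emph{mark} $e$ and merge the two sets.
\item If an active set contains a set $F$ of $k$ free requests, all of age at least $d_{\max}(F)$, match $F$.
\end{enumerate}
Between these events, $y_S$ increases at rate $\alpha$ for every active set $S$ whose size is not a multiple of $k$.
We call such a set \emph{growing}.
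The state at time $s$ means the state after the rules have been applied.
Let $Y(s)$ be the sum of all $y_S$ at time $s$, with $Y(s)=0$ for $s\leq0$.

The marked edges form a forest whose components are the active sets, and the load of a marked edge $e$ stays equal to $D(e)$.
Every matched group lies in one active set.
So the number of free requests in an active set is congruent to its size modulo $k$.

\begin{lemma}\label{lem:dual}
At all times, $Y(s)\leq k\cdot\OPT(\sigma)$.
Moreover, the algorithm matches every request.
\end{lemma}

\begin{proof}
When the later end of $e=(u,v)$ arrives, the load of $e$ is at most $\alpha|a_u-a_v|\leq D(e)$.
By Rule 2, it never exceeds $D(e)$.
Connect each group $F$ of an optimal solution by a path in order of arrival.
The $D$-length of this path is at most $(k-1)d_{\max}(F)+k\max_{u,v\in F}|\atime(u)-\atime(v)|$, which is at most $k$ times the cost paid for $F$.
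A set with $y_S>0$ is not a union of groups, so it contributes to the load of an edge on one of these paths.
This proves the inequality.

There are finitely many merges.
After the last arrival and the last merge, no set is growing, because $Y$ is bounded.
Each active set then has a multiple of $k$ free requests, and Rule 3 eventually matches them.
\qed
\end{proof}

\begin{lemma}\label{lem:local}
For $r>0$, let $U(s,r)$ be the set of requests that are free at time $s$ and have age in $[r,2r)$.
Then $r\,|U(s,r)|\leq224\,k\,\bigl(Y(s)-Y(s-3r)\bigr)$.
\end{lemma}

\begin{proof}
Write $G=Y(s)-Y(s-3r)$.
Choose a maximal set $Q\subseteq U(s,r)$ in which any two members of the same active set are at $d$-distance more than $r/2$.
Assign each request of $U(s,r)$ to a member of $Q$ in its active set within $d$-distance $r/2$.
By Rule 3, fewer than $k$ requests are assigned to each member.
It thus suffices to show that $r|Q|\leq224G$.
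Let $Q_1$ consist of those $q\in Q$ for which every $v$ in the active set of $q$ satisfies $D(q,v)<r/8$, and let $Q_2=Q\setminus Q_1$.

Let $q\in Q_1$ and $s'\in[s-r/2,s]$.
At time $s'$, the active set of $q$ has diameter less than $r/4$, and its members have age more than $3r/8$.
It therefore has fewer than $k$ free requests.
As $q$ is one of them, the set is growing.
Distinct members of $Q_1$ lie in distinct active sets, so $G\geq\alpha|Q_1|r/2$.
That is, $r|Q_1|\leq192G$.

To handle $Q_2$, note that a marked edge $(u,v)$ satisfies
\[
 D(u,v)\leq\alpha(s-a_u)+\alpha(s-a_v)\leq2\alpha(s-a_u)+\alpha D(u,v),
\]
and hence $D(u,v)\leq\frac{2}{95}(s-a_u)$.
For $q\in Q_2$, take a path of marked edges from $q$ that ends at its first vertex at $D$-distance at least $r/8$ from $q$.
The vertex before the last has age less than $3r$, so the last edge is shorter than $r/8$.
The whole path thus lies within $D$-distance $r/4$ of $q$.
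Consequently, these paths are vertex-disjoint, and all their vertices arrived after $s-3r$.
Let $Z$ be their edge set.
Its total load is at least $r|Q_2|/8$, and all of it was accumulated after $s-3r$.

We bound this load by the degree count of Goemans and Williamson~\cite{GW}.
Fix $s'\in(s-3r,s]$.
In the forest of edges marked by time $s$, contract each set that is active at time $s'$.
These sets induce subtrees, so the remaining edges of $Z$ form a forest.
A node of degree one in this forest contains an end of one of the paths, so there are at most $2|Q_2|$ leaves.
In any forest, the sum of $\max\{\deg-2,0\}$ over all nodes is at most the number of leaves.
Hence, if $N$ sets are growing at time $s'$, their degrees add up to at most $2N+2|Q_2|$.
The load of $Z$ then increases at rate at most $2\alpha N+2\alpha|Q_2|$, while $Y$ increases at rate $\alpha N$.
Integrating over $s'$, we obtain
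\[
 \frac{r|Q_2|}{8}\leq2G+6\alpha r|Q_2|=2G+\frac{r|Q_2|}{16}.
\]
Thus $r|Q_2|\leq32G$, which completes the proof.
\qed
\end{proof}

\begin{theorem}\label{thm:upper}
For every metric space $(\chi,d)$, the above deterministic algorithm is $O(k\log m)$-competitive for $k$-MPMD with cost $d_{\max}$.
\end{theorem}

\begin{proof}
Let $Y^*$ be the final value of $Y$.
Then $\int_{\mathbb{R}}(Y(s)-Y(s-3r))\,\mathrm{d}s=3rY^*$.
A request with $\wait(u)\geq2r$ belongs to $U(s,r)$ for $r$ units of time.
Integrating Lemma~\ref{lem:local} over $s$ gives
\[
 r\cdot|\{u\mid\wait(u)\geq2r\}|\leq672\,kY^*\qquad\text{for every }r>0.
\]
So the $i$th largest value of $\wait(u)$ is at most $1344\,kY^*/i$.
The waiting cost equals $\frac1k\sum_u\wait(u)$, which is at most $1344(1+\ln m)Y^*$.
By Rule 3, the distance cost of each group is at most its waiting cost.
Lemma~\ref{lem:dual} now yields $\ALG(\sigma)\leq2688\,k(1+\ln m)\,\OPT(\sigma)$.
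\qed
\end{proof}

On a line, Theorem~\ref{thm:upper} covers $\dD$, and also $\dHC$, which is $d_{\max}$ for the metric $2|p-q|$.
For $\dsum$, Ahmadian et al.~\cite[Theorem 1.3]{ACKPZ} give a deterministic $O(k\log m)$-competitive algorithm in every metric space.
Together with Corollary~\ref{cor:main}(c), this settles the exponent of $k$.

\begin{corollary}
For each of $\dD$, $\dHC$ and $\dsum$ on a line, deterministic algorithms can achieve a competitive ratio of the form $k^am^{o(1)}$ for all $k$ and $m$ if and only if $a\geq1$.
\end{corollary}

\end{document}
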